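# A Short Proof of the Optimality Theorem for the MKL-$L_{0/1}$-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Shi showed that, in Multiple Kernel Learning (MKL) for the Support Vector Machine (SVM) with the $(0,1)$ loss, global minimizers are proximal stationary for an explicit range of step sizes, and proximal stationary points are local minimizers. We derive both assertions, with the same range, from one identity obtained by completing a square. The proof needs no representer theorem, duality theory, convexity of the regularizer, or formula for the proximal operator. It also covers vanishing kernel weights, at which the regularizer is discontinuous.

## 1. Introduction

The SVM of Cortes and Vapnik (1995) learns a classifier from labeled data $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$. It balances the size of a decision function $\tilde f$ against the violations of the margin conditions $y_i\tilde f(\mathbf x_i)\ge1$. The $(0,1)$ loss counts these violations, which makes the training problem discontinuous and nonconvex.

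For linear decision functions, Wang et al. (2022) related the minimizers to *proximal stationary* (P-stationary) points. Zhou et al. (2021) treated general smooth regularizers, while Liu et al. (2022) and Lin et al. (2023) treated a single kernel. More recently, Zhang et al. (2026) described the local minimizers of the linear model through hard-margin problems.

In MKL, a convex combination of given kernels is optimized along with the classifier (Bach et al., 2004; Rakotomamonjy et al., 2008). The optimality theorem for MKL with the $(0,1)$ loss was announced by Shi and Zhu (2023). Its proof is in Zhu and Shi (2023, Section 3.2), where it serves as the basis of an algorithm. That proof joins three separate arguments: strong duality for a convex subproblem, a proximal estimate after a reduction to finite dimensions, and a case analysis on a partition of the feasible set. Our comments refer to the arXiv version of that paper; we have not examined the proof in the 2026 journal version.

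Our contribution is to replace the three arguments by one identity, which writes the objective as a sum of squares plus a function that separates in the remaining variables. Bounding the squares from above gives all the stationarity conditions at a global minimizer. Dropping them gives local optimality at a stationary point.

Section 2 states the problem and proves the identity. Section 3 proves the theorem. Section 4 discusses vanishing weights and earlier proofs, and Section 5 concludes.

### Notation

The index $i$ runs over $\{1,\dots,m\}$ and $\ell$ over $\{1,\dots,L\}$. We write $\mathbf 1$ for a vector of ones, $\mathbf y$ for the vector of labels, and $D_{\mathbf y}=\operatorname{diag}(\mathbf y)$. The simplex $\Delta=\{\mathbf d\in\mathbb R^L:\mathbf d\ge\mathbf 0,\ \mathbf 1^\top\mathbf d=1\}$ has vertices $\mathbf e_\ell$. Finally, $\|\mathbf u_+\|_0=\sum_iH(u_i)$, where $H(t)=1$ for $t>0$ and $H(t)=0$ otherwise.

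## 2. Problem Formulation

### 2.1 Functional Spaces

Let $\mathbb H_\ell$ be a reproducing kernel Hilbert space with kernel $\kappa_\ell$, so that $h(\mathbf x)=\langle h,\kappa_\ell(\cdot,\mathbf x)\rangle$ for $h\in\mathbb H_\ell$. The norm of a function with subscript $\ell$ is always taken in $\mathbb H_\ell$. With $K_\ell=[\kappa_\ell(\mathbf x_i,\mathbf x_j)]_{i,j}$, put
$$
\mathcal K(\mathbf d)=\sum_\ell d_\ell K_\ell,\qquad Q(\mathbf d)=D_{\mathbf y}\mathcal K(\mathbf d)D_{\mathbf y}\qquad(\mathbf d\in\mathbb R^L).
$$
These two matrices are linear in $\mathbf d$ and have the same eigenvalues. For $\boldsymbol\lambda\in\mathbb R^m$, define
$$
g_\ell^{\boldsymbol\lambda}=-\sum_i\lambda_iy_i\,\kappa_\ell(\cdot,\mathbf x_i)\in\mathbb H_\ell .
$$
Evaluation at the data and the reproducing property give
$$
\Big[y_i\sum_\ell d_\ell\, g_\ell^{\boldsymbol\lambda}(\mathbf x_i)\Big]_i=-Q(\mathbf d)\boldsymbol\lambda,
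\qquad
\sum_\ell d_\ell\|g_\ell^{\boldsymbol\lambda}\|^2=\boldsymbol\lambda^\top Q(\mathbf d)\boldsymbol\lambda. \tag{1}
$$

### 2.2 The Problem and an Identity

Fix $C>0$. The unknown is $\phi=(\mathbf f,\mathbf d,b,\mathbf u)$, where $\mathbf f=(f_1,\dots,f_L)$, $f_\ell\in\mathbb H_\ell$, $b\in\mathbb R$ and $\mathbf u\in\mathbb R^m$. The MKL-$L_{0/1}$-SVM problem is
$$
\begin{aligned}
\min_\phi\quad & J(\phi)=\sum_\ell\frac{\|f_\ell\|^2}{2d_\ell}+C\|\mathbf u_+\|_0\\
\text{s.t.}\quad & \mathbf d\in\Delta,\qquad f_\ell=0\ \text{ whenever } d_\ell=0,\\
& \Big[y_i\sum_\ell f_\ell(\mathbf x_i)\Big]_i=\mathbf 1-\mathbf u-b\mathbf y .
\end{aligned}\tag{2}
$$
Here, and in the function $E$ below, a summand with $d_\ell=0$ is zero.

**Lemma 1.** *Given $\boldsymbol\lambda\in\mathbb R^m$, set*
$$
E(\mathbf f,\mathbf d)=\sum_\ell\frac{\|f_\ell-d_\ell g_\ell^{\boldsymbol\lambda}\|^2}{2d_\ell},\qquad
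p(\mathbf u)=C\|\mathbf u_+\|_0+\boldsymbol\lambda^\top\mathbf u,\qquad
q_\ell=\tfrac12\|g_\ell^{\boldsymbol\lambda}\|^2 .
$$
*Then every feasible $\phi$ satisfies*
$$
J(\phi)=E(\mathbf f,\mathbf d)+p(\mathbf u)+b\,\mathbf y^\top\boldsymbol\lambda-\mathbf q^\top\mathbf d-\mathbf 1^\top\boldsymbol\lambda. \tag{3}
$$

*Proof.* By the reproducing property,
$$
\frac{\|f_\ell-d_\ell g_\ell^{\boldsymbol\lambda}\|^2}{2d_\ell}=\frac{\|f_\ell\|^2}{2d_\ell}+\sum_i\lambda_iy_if_\ell(\mathbf x_i)+d_\ell q_\ell ,
$$
where every term is zero if $d_\ell=0$. Sum over $\ell$. By feasibility, the middle terms add up to $\boldsymbol\lambda^\top(\mathbf 1-\mathbf u-b\mathbf y)$, and (3) follows. ∎

## 3. Optimality Theory

We work under the same hypothesis as Zhu and Shi.

**Assumption 1.** Every $K_\ell$ is positive definite.

Since $\mathbf v^\top\mathcal K(\mathbf d)\mathbf v$ is an average of the numbers $\mathbf v^\top K_\ell\mathbf v$ when $\mathbf d\in\Delta$, we have
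$$
C_1:=\min_{\mathbf d\in\Delta}\lambda_{\min}(\mathcal K(\mathbf d))=\min_\ell\lambda_{\min}(K_\ell)>0 .
$$

### 3.1 P-Stationary Points

**Definition 2.** A feasible point $\phi^*=(\mathbf f^*,\mathbf d^*,b^*,\mathbf u^*)$ is *P-stationary with parameter $\gamma>0$* if there is $(\boldsymbol\theta^*,\alpha^*,\boldsymbol\lambda^*)\in\mathbb R^{L+1+m}$ such that, for all $\ell$,
$$f_\ell^*=d_\ell^*\,g_\ell^{\boldsymbol\lambda^*},\tag{4a}$$
$$\mathbf y^\top\boldsymbol\lambda^*=0,\tag{4b}$$
$$\theta_\ell^*=\alpha^*-\tfrac12\|g_\ell^{\boldsymbol\lambda^*}\|^2,\qquad\theta_\ell^*\ge0,\qquad\theta_\ell^*d_\ell^*=0,\tag{4c}$$
$$\operatorname{prox}_{\gamma C\|(\cdot)_+\|_0}(\mathbf u^*-\gamma\boldsymbol\lambda^*)=\mathbf u^*.\tag{4d}$$
The proximal operator sends $\mathbf z$ to a minimizer of $\mathbf u\mapsto C\|\mathbf u_+\|_0+\frac1{2\gamma}\|\mathbf u-\mathbf z\|^2$.

These are the conditions of Zhu and Shi, written without division by $d_\ell^*$; see Section 4.1.

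In the rest of this section, $E$, $p$ and $\mathbf q$ are formed with $\boldsymbol\lambda=\boldsymbol\lambda^*$. After expanding the square, (4d) says that
$$
\mathbf u^*\ \text{ minimizes }\ \mathbf u\mapsto p(\mathbf u)+\frac1{2\gamma}\|\mathbf u-\mathbf u^*\|^2. \tag{5}
$$
The rule for breaking ties in the proximal operator will not matter. In the first assertion below we show that $\mathbf u^*$ is the only minimizer in (5), and in the second we use only that it is a minimizer.

### 3.2 Characterization of Global and Local Minimizers

**Theorem 3** (Zhu and Shi, 2023). *Under Assumption 1:*

1. *Every global minimizer of (2) is P-stationary for every $\gamma\in(0,C_1)$.*
2. *Every P-stationary point, with any $\gamma>0$, is a local minimizer of (2).*

*Proof.* Besides Lemma 1, we use the following fact about real numbers $a$ and $c$:
$$
at+ct^2\ge0\ \text{ for all small } t>0\quad\Longrightarrow\quad a\ge0. \tag{6}
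$$

*First assertion.* Let $\phi^*$ be a global minimizer, and set $\boldsymbol\lambda^*=Q(\mathbf d^*)^{-1}(\mathbf u^*+b^*\mathbf y-\mathbf 1)$. Given any $(\mathbf d,b,\mathbf u)\in\Delta\times\mathbb R\times\mathbb R^m$, put
$$
\mathbf r=\mathbf u+b\mathbf y-\mathbf 1-Q(\mathbf d)\boldsymbol\lambda^*
=(\mathbf u-\mathbf u^*)+(b-b^*)\mathbf y-Q(\mathbf d-\mathbf d^*)\boldsymbol\lambda^* ,
$$
and let $\boldsymbol\mu=Q(\mathbf d)^{-1}\mathbf r$ and $f_\ell=d_\ell\,g_\ell^{\boldsymbol\lambda^*+\boldsymbol\mu}$. By (1), the point $\phi=(\mathbf f,\mathbf d,b,\mathbf u)$ is feasible and
$$
E(\mathbf f,\mathbf d)=\tfrac12\boldsymbol\mu^\top Q(\mathbf d)\boldsymbol\mu=\tfrac12\mathbf r^\top Q(\mathbf d)^{-1}\mathbf r\le\frac{\|\mathbf r\|^2}{2C_1}.
$$
Applying (3) to both sides of $J(\phi^*)\le J(\phi)$ therefore gives
$$
0\le E(\mathbf f^*,\mathbf d^*)\le p(\mathbf u)-p(\mathbf u^*)+(b-b^*)\,\mathbf y^\top\boldsymbol\lambda^*-\mathbf q^\top(\mathbf d-\mathbf d^*)+\frac{\|\mathbf r\|^2}{2C_1}. \tag{7}
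$$
Each condition in (4) now follows by moving at most one of $\mathbf d,b,\mathbf u$ away from its starred value.

- **Move nothing.** Then $E(\mathbf f^*,\mathbf d^*)=0$, which is (4a). (When $d_\ell^*=0$, both sides of (4a) vanish.)
- **Take $b=b^*\pm t$.** Then $\mathbf r=\pm t\mathbf y$, and (6) gives $\pm\mathbf y^\top\boldsymbol\lambda^*\ge0$, which is (4b).
- **Take $\mathbf d=\mathbf d^*+t(\mathbf e_\ell-\mathbf d^*)$ with $0<t\le1$.** Again $\mathbf r$ is $t$ times a fixed vector. With $\alpha^*:=\mathbf q^\top\mathbf d^*$, (6) gives $\theta_\ell^*:=\alpha^*-q_\ell\ge0$. The nonnegative numbers $\theta_\ell^*d_\ell^*$ sum to zero, so (4c) holds.
- **Take any $\mathbf u\ne\mathbf u^*$.** Then $\mathbf r=\mathbf u-\mathbf u^*$, so $p(\mathbf u^*)<p(\mathbf u)+\frac1{2\gamma}\|\mathbf u-\mathbf u^*\|^2$ for $0<\gamma<C_1$. Thus $\mathbf u^*$ is the unique minimizer in (5), which is (4d).

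*Second assertion.* Let $\phi^*$ be P-stationary. Condition (4a) gives $E(\mathbf f^*,\mathbf d^*)=0$, and (4c) gives $\mathbf q^\top(\mathbf d^*-\mathbf d)=\mathbf d^\top\boldsymbol\theta^*\ge0$ for $\mathbf d\in\Delta$. By (3) and (4b), every feasible $\phi$ then satisfies
$$
J(\phi)-J(\phi^*)=E(\mathbf f,\mathbf d)+\mathbf d^\top\boldsymbol\theta^*+p(\mathbf u)-p(\mathbf u^*)\ \ge\ p(\mathbf u)-p(\mathbf u^*). \tag{8}
$$
Now $p(\mathbf u)=\sum_ip_i(u_i)$ with $p_i(v)=CH(v)+\lambda_i^*v$, so it suffices to show that each $p_i$ has a local minimum at $u_i^*$.

Fix $i$ and a direction $s=\pm1$, and consider the increment $p_i(u_i^*+st)-p_i(u_i^*)$ for small $t>0$. If $u_i^*=0$ and $s=1$, it equals $C+\lambda_i^*t>0$. Otherwise it equals $s\lambda_i^*t$. In that case (5) gives $s\lambda_i^*t+t^2/(2\gamma)\ge0$, so $s\lambda_i^*\ge0$ by (6), and the increment is again nonnegative. ∎

**Remark 4.** The neighborhood in the second assertion restricts only $\mathbf u$. Thus $\phi^*$ is optimal among all feasible points with $\mathbf u$ near $\mathbf u^*$, however far $(\mathbf f,\mathbf d,b)$ is from $(\mathbf f^*,\mathbf d^*,b^*)$.

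## 4. Discussion

### 4.1 Vanishing Kernel Weights

In their Section 3.2, Zhu and Shi write (4a) as $f_\ell^*/d_\ell^*=g_\ell^{\boldsymbol\lambda^*}$, and they use $\|f_\ell^*\|^2/(d_\ell^*)^2$ in place of $\|g_\ell^{\boldsymbol\lambda^*}\|^2$ in (4c). Nothing changes when $d_\ell^*>0$. In their Section 4 they give a division-free definition in terms of $\mathbf w^*=-D_{\mathbf y}\boldsymbol\lambda^*$, which they identify with the first. Since
$$
g_\ell^{\boldsymbol\lambda^*}=\sum_iw_i^*\kappa_\ell(\cdot,\mathbf x_i),\qquad\|g_\ell^{\boldsymbol\lambda^*}\|^2=(\mathbf w^*)^\top K_\ell\mathbf w^*,
$$
their division-free conditions are exactly those of Definition 2.

One might instead evaluate the quotients at a zero weight by the rule $0/0=0$. This adds the requirement $g_\ell^{\boldsymbol\lambda^*}=0$ to (4), so our proof of the second assertion covers that reading too. However, by Assumption 1 the added requirement forces $\boldsymbol\lambda^*=\mathbf 0$ and hence $\mathbf f^*=\mathbf 0$. The next example shows that the first assertion would then be false.

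**Example 5.** Let $m=L=2$, $C=1$ and $\mathbf y=(1,-1)$. Let $\mathbf x_1,\mathbf x_2$ be orthonormal and $\kappa_\ell(\mathbf x,\mathbf x')=\ell\,\mathbf x^\top\mathbf x'$, so that $K_\ell=\ell I$. For $\boldsymbol\lambda=-\frac12\mathbf 1$ we have $\mathbf q=(\frac14,\frac12)$. If $\mathbf u\le\mathbf 0$, then (3) reads
$$
J(\phi)=E(\mathbf f,\mathbf d)-\tfrac12(u_1+u_2)+\tfrac14d_1+\tfrac12\ \ge\ \tfrac12 .
$$
For any other $\mathbf u$, the loss alone is at least $1$. The feasible point $\mathbf f^*=(0,g_2^{\boldsymbol\lambda})$, $\mathbf d^*=(0,1)$, $b^*=0$, $\mathbf u^*=\mathbf 0$ attains the value $\frac12$. It is therefore a global minimizer with a zero weight and $\mathbf f^*\ne\mathbf 0$.

### 4.2 Comparison with Earlier Proofs

The table shows what replaces each part of the original proof.

| Step | Zhu and Shi (2023) | Present proof |
|---|---|---|
| Conditions (4a)–(4c) | Joint convexity of $\Vert f_\ell\Vert^2/d_\ell$, Slater's condition, strong duality and KKT conditions in function space | Three substitutions in (7) |
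| Condition (4d) | Norm formula for a sum of kernel spaces, representer theorem, a second construction of $\boldsymbol\lambda^*$, a Taylor bound and an inequality chain from Wang et al. | A fourth substitution in (7) |
| Local optimality | Closed form of the proximal operator, local Lipschitz continuity, a gradient inequality and a partition of the feasible set | Identity (8) and a check in one variable |

The original proof also treats the regularizer as smooth. This fails at a zero weight, because $\|f_\ell\|^2/d_\ell$ equals $\|h\|^2$ along the curve $(f_\ell,d_\ell)=(\sqrt t\,h,t)$ as $t\downarrow0$. Zero weights are common in the experiments of Zhu and Shi. Identity (3) holds at such points without change.

The related results do not contain Theorem 3. Wang et al. (2022, Theorem 3.3) and Zhou et al. (2021, Theorem 3.3) assume a smooth regularizer on a whole Euclidean space. Lin et al. (2023) prove in addition that local minimizers are P-stationary, but for one fixed kernel and by means of limiting subdifferentials. The sufficiency proofs of Zhou et al. (2021) and Zhang et al. (2026) split a neighborhood according to whether the total loss increases. In (8), the same phenomenon reduces to the jump of a scalar function.

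Several ingredients of our proof are known:

- Lemma 1 is the Lagrangian computation behind the dual of convex MKL (Bach et al., 2004; Rakotomamonjy et al., 2008), with the square kept instead of minimized away.
- The rule (4c), that only kernels with maximal $q_\ell$ receive weight, is familiar from that setting; see also Micchelli and Pontil (2005).
- The formula for $\boldsymbol\lambda^*$ appears in the proof of Zhu and Shi, and our comparison point is the usual kernel interpolant.
- Passing from a quadratic upper bound to a proximal fixed point is standard (Beck and Eldar, 2013; Themelis et al., 2018, Proposition 3.5).

What we add is the bound (7), valid jointly in $(\mathbf d,b,\mathbf u)$, which yields every stationarity condition at once, and the use of the same identity for the second assertion.

## 5. Conclusion

Both parts of the optimality theorem for the MKL-$L_{0/1}$-SVM follow from identity (3), with the original constant $C_1$ and on the whole simplex of kernel weights. The form of the $(0,1)$ loss enters only in the final one-variable check. In particular, the first assertion holds, with the same proof, for any real-valued loss function of $\mathbf u$ and its proximal operator.
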